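\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\VaR}{VaR}
\renewcommand{\labelenumi}{\textup{\alph{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Dynamic reinsurance: a short proof]{A short proof of the optimality
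theorems for dynamic reinsurance with recursive cost of capital}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Glauner solved a reinsurance problem in discrete time in which an insurer
with $p$-integrable claims and bounded premium income minimizes a recursively
defined cost of capital. We give a short and elementary proof of both of his
optimality theorems: the Bellman equation holds, a Markov policy is optimal
for a finite planning horizon, and a stationary policy is optimal in the
stationary, strictly discounted model with infinite horizon. The main
observation is that the surplus can rise only by a bounded amount per period.
This makes weighted norms, fixed point theorems and the dual representation
of risk measures unnecessary. Coherence is not used either. Under the
original assumptions on the premium principle, the infinite horizon theorem
therefore extends to all law-invariant, normalized monetary risk measures
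which have the Fatou property and are finite on positive multiples of the
claims, including Value-at-Risk.
\end{abstract}
\maketitle

\noindent{\small\textsc{Key words:} Optimal reinsurance, cost of capital,
monetary risk measure, Bellman equation}

\noindent{\small\textsc{AMS subject classifications:} 91G05, 91G70, 90C40}

\section{Introduction}

How much of its risk an insurer should cede is a classical question of
actuarial science, going back to \citet{Borch1960} and \citet{Arrow1963}.
Solvency regulation suggests judging a treaty by the cost of the capital that
must be held against the retained risk. For a single period, this criterion
was studied by \citet{CaiTan2007}, \citet{ChiTan2013} and many others.

Over several periods, one can apply a risk measure recursively. Dynamic
programming for criteria of this type was developed by
\citet{Ruszczynski2010}, \citet{Shen2013} and \citet{BG2022}, among others.
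Building on the last of these papers, \citet{Glauner2020} introduced a
dynamic reinsurance model and proved two optimality theorems. His Theorem 4.5
gives the Bellman equation and an optimal Markov policy for a finite horizon.
Its proof establishes lower semicontinuity through nested monotone envelopes
and then invokes a measurable selection theorem for set-valued mappings. His
Theorem 5.5 treats the infinite horizon for coherent risk measures. That
proof combines two drift inequalities, the triangular inequality for coherent
risk measures, an inequality derived from their dual representation, and
Banach's theorem in a weighted supremum norm. The abstract results of
\citet{BG2022} rest on the same tools, and we are not aware of a later
simplification. \citet[Corollary 5.6 and Section 7]{BG2022} can do without
coherence if the one-stage cost is bounded, or if it is bounded below in a
monotone model with a comonotonic additive risk measure. In the reinsurance
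model, however, the cost is unbounded in both directions.

Our purpose is to prove both theorems in full by a shorter route. If $\bar z$
bounds the premium income, a surplus $x$ is followed by a surplus of at most
$x+\bar z$. Inside the risk measure, any increasing function of the next
surplus can thus be estimated by a \emph{constant}, and constants can be
pulled out of every monetary risk measure. For the Bellman operator $\T$ with
discount factor $\beta$ this gives
\begin{equation}\label{eq:idea}
 v\le w+g,\quad g\text{ increasing}
 \qquad\Longrightarrow\qquad
 \T v(x)\le \T w(x)+\beta g(x+\bar z).
\end{equation}
Suitable choices of $g$ yield the convergence of the value iteration, the
optimality of a stationary policy and the uniqueness of the fixed point. None
of the infinite horizon tools listed above is needed, and the assumption of
coherence disappears with them. For the finite horizon, the same bound on the
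surplus reduces lower semicontinuity to a single truncation. A minimizing
decision rule is then written down directly; it is measurable because
monotone functions are. Apart from textbook facts such as the
Arzel\`a--Ascoli theorem, the proofs use no outside results.

Several ingredients have well-known origins. The model, its compactness
properties, the bounding functions and the backward induction are those of
\citet{Glauner2020}. Inequality \eqref{eq:idea} is a version on half-lines of
the discounting condition of \citet{Blackwell1965}. It is close to the local
contractions of \citet{RZRP2003} and \citet{MatkowskiNowak2011}. Passing to
the infinite horizon along a sequence which increases up to summable errors
follows \citet{Strauch1966} and \citet{Schael1975}, see also
\citet{BaeuerleRieder2011}. Glauner uses such a sequence, too, but obtains it
from coherence. Finally, breaking ties by a lexicographic order is a
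classical way to construct selections, see e.g.\ \citet{FrolikHolicky1980}.

Sections \ref{sec:risk} and \ref{sec:model} fix the terminology and the
model. The finite horizon theorem is proved in Section \ref{sec:finite}. In
Section \ref{sec:infinite}, we solve the stationary infinite horizon problem
with $\beta<1$ under the same conditions on the risk measure. Section
\ref{sec:examples} contains two examples without coherence.

\section{Risk measures and premium principles}\label{sec:risk}

We work on a probability space $(\Omega,\mathcal A,\P)$, fix
$p\in[1,\infty)$ and identify random variables which agree almost surely.
Positive values stand for losses. A \emph{risk measure} is a map
$\rho:L^p\to\bar\R$ and a \emph{premium principle} is a map
$\pi_R:L^p_+\to\bar\R$. The words increasing and decreasing are meant in the
weak sense, and $x^\pm=\max\{\pm x,0\}$.

\begin{definition}
A risk measure $\rho$
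\begin{enumerate}
\item is \emph{law-invariant} if $\rho(W)$ depends only on the distribution
of $W$, and \emph{normalized} if $\rho(0)=0$;
\item is \emph{monotone} if $\rho(W)\le\rho(W')$ whenever $W\le W'$, and
\emph{monetary} if in addition $\rho(W+m)=\rho(W)+m$ for all $m\in\R$;
\item is \emph{coherent} if it is monetary, positive homogeneous and
subadditive;
\item has the \emph{Fatou property} if $\rho(W)\le\liminf_k\rho(W_k)$
whenever $W_k\to W$ a.s.\ and $\sup_k|W_k|\in L^p$.
\end{enumerate}
The same terms are used for premium principles.
\end{definition}

\section{Dynamic reinsurance model}\label{sec:model}

We recall the model of \citet{Glauner2020}. Period $[n,n+1)$ ends with claims
$Y_{n+1}\in L^p_+$ and premium income $Z_{n+1}\in L^\infty_+$, where the
pairs $(Y_n,Z_n)$, $n\in\N$, are independent. At the start of the period, the
insurer picks a retained loss function from
\[
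 \F=\{f:\R_+\to\R_+\mid f(0)=0,\ 0\le f(t)-f(s)\le t-s
 \text{ for } 0\le s\le t\}
\]
and pays the reinsurance premium
$\pi_{R,n}(f)=\pi_{R,n}(Y_{n+1}-f(Y_{n+1}))$. The set $\F$ carries the
metrizable topology of locally uniform convergence. The following is assumed
throughout.

\begin{assumption}\label{ass:premium}
Each premium principle $\pi_{R,n}$ is law-invariant, monotone and normalized,
has the Fatou property, and is finite at $Y_{n+1}$.
\end{assumption}

With surplus $x\in\R$, the admissible treaties are either $D_n(x)=\F$
(unconstrained model) or $D_n(x)=\{f\in\F:\pi_{R,n}(f)\le x^+\}$
(budget-constrained model). In both cases, $D_n(x)$ contains the identity and
grows with $x$. Under the treaty $f$, the next surplus is
\[
 X_{n+1}(x,f)=x+Z_{n+1}-f(Y_{n+1})-\pi_{R,n}(f).
\]
Put $\bar z_{n+1}=\esssup Z_{n+1}$ and
$\bar Y_{n+1}=Y_{n+1}+\pi_{R,n}(Y_{n+1})\in L^p_+$. Since
$0\le\pi_{R,n}(f)\le\pi_{R,n}(Y_{n+1})$,
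\begin{equation}\label{eq:range}
 x-\bar Y_{n+1}\le X_{n+1}(x,f)\le x+\bar z_{n+1}.
\end{equation}

A \emph{history} is a tuple $h_n=(x_0,f_0,\dots,f_{n-1},x_n)$ with
$f_k\in D_k(x_k)$. A \emph{decision rule} at time $n$ is a Borel map
$h_n\mapsto d_n(h_n)\in D_n(x_n)$; it is \emph{Markov} if it depends on $x_n$
alone. A \emph{policy} is a finite or infinite sequence $\pi=(d_0,d_1,\dots)$
of decision rules. We write $\Pi$ for the set of policies and $\Pi^M$ for
those consisting of Markov rules. A \emph{stationary} policy repeats one
Markov rule.

\begin{lemma}\label{lem:model}
The space $\F$ is compact and $\pi_{R,n}$ is lower semicontinuous on $\F$. If
$x_k\to x$ and $D_n(x_k)\ni f_k\to f$, then $f\in D_n(x)$ and
$\limsup_k X_{n+1}(x_k,f_k)\le X_{n+1}(x,f)$.
\end{lemma}

\begin{proof}
Compactness follows from the Arzel\`a--Ascoli theorem. If $f_k\to f$, the
ceded losses converge pointwise and lie between $0$ and $Y_{n+1}$. So
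$\pi_{R,n}(f)\le\liminf_k\pi_{R,n}(f_k)$ by the Fatou property, and this
gives the remaining claims.
\end{proof}

\section{Cost of capital minimization with finite planning horizon}
\label{sec:finite}

Fix a horizon $N\in\N$ and a discount factor $\beta\in(0,1]$, which includes
the cost of capital rate. The capital of a period has to cover the negative
surplus at its end and the discounted future cost of capital. Accordingly,
the \emph{value of a policy} $\pi\in\Pi$ is given by $V_{N\pi}=0$ and
\begin{equation}\label{eq:value}
 V_{n\pi}(h_n)=\rho_n\big({-X}+\beta V_{n+1\pi}(h_n,f,X)\big),
 \qquad f=d_n(h_n),\quad X=X_{n+1}(x_n,f).
\end{equation}
The \emph{value functions} are $V_n=\inf_{\pi\in\Pi}V_{n\pi}$. Policy values
are assumed to be measurable in \citet{Glauner2020}. We also treat them as
such, and Remark \ref{rem:measurable} shows that this is automatic.

\begin{assumption}\label{ass:finite}
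Each $\rho_n$ is a law-invariant, normalized monetary risk measure with the
Fatou property, and $\rho_n(\lambda Y_{n+1})<\infty$ for all $\lambda\ge0$.
\end{assumption}

In particular, $0\le\rho_n(\lambda\bar Y_{n+1})<\infty$ for $\lambda\ge0$. We
say that $v:\R\to\R$ has \emph{linear growth} if $|v(x)|/(1+|x|)$ is bounded,
and we set
\[
 \VV=\{v:\R\to\R\mid v\text{ is decreasing, lower semicontinuous and of
 linear growth}\}.
\]
For a decreasing function, lower semicontinuity is the same as
right-continuity.

\begin{definition}
For a Borel function $v$ of linear growth and a Markov rule $d$ let
\begin{gather*}
 L_nv(x,f)=\rho_n\big({-X_{n+1}(x,f)}+\beta v(X_{n+1}(x,f))\big),\\
 \T_{n,d}v(x)=L_nv(x,d(x)),\qquad
 \T_nv(x)=\inf_{f\in D_n(x)}L_nv(x,f).
\end{gather*}
The rule $d$ is a \emph{minimizer} of $v$ at time $n$ if $\T_{n,d}v=\T_nv$.
\end{definition}

The argument of $\rho_n$ lies in $L^p$ by \eqref{eq:range}. The next three
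lemmas concern a single period under Assumption \ref{ass:finite}, so we omit
the time index.

\begin{lemma}\label{lem:compare}
Let $v,w$ be Borel functions of linear growth, $c,\lambda\ge0$ and
$\lambda'=1+\beta\lambda$.
\begin{enumerate}
\item If $v\le w+g$ with $g:\R\to\R$ increasing, then
$Lv(x,f)\le Lw(x,f)+\beta g(x+\bar z)$.
\item If $v(y)\le c+\lambda y^-$ for all $y$, then
$Lv(x,f)\le\beta c+\rho(\lambda'\bar Y)+\lambda'x^-$.
\item If $v(y)\ge-c-\lambda y^+$ for all $y$, then
$Lv(x,f)\ge-\beta c-\lambda'\bar z-\lambda'x^+$.
\end{enumerate}
These estimates hold for all $(x,f)$ and hence also for $\T_d$ and $\T$ in
place of $L$.
\end{lemma}

\begin{proof}
By \eqref{eq:range}, $X=X(x,f)$ satisfies
\[
 g(X)\le g(x+\bar z),\qquad -X\le X^-\le x^-+\bar Y,\qquad
 X\le X^+\le x^++\bar z.
\]
Insert these bounds and use that $\rho$ is monetary and normalized.
\end{proof}

The following lemma provides all the continuity we need. The function $v$ may
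vary along the sequence, so that the lemma also covers the passage to an
infinite horizon.

\begin{lemma}\label{lem:limit}
Let $v_k,v\in\VV$ with $v_k\to v$ pointwise, $x_k\to x$ and
$D(x_k)\ni f_k\to f$. Then
\[
 \T v(x)\le Lv(x,f)\le\liminf_{k\to\infty}Lv_k(x_k,f_k).
\]
\end{lemma}

\begin{proof}
Write $\xi_k=X(x_k,f_k)$ and $\xi=X(x,f)$. Lemma \ref{lem:model} gives
$f\in D(x)$, hence the first inequality, and $\limsup_k\xi_k\le\xi$. The
functions $u_k(y)=-y+\beta v_k(y)$ are decreasing and converge pointwise to
the right-continuous function $u(y)=-y+\beta v(y)$. Therefore
\[
 \liminf_k u_k(\xi_k)\ge\lim_{\delta\downarrow0}\lim_k u_k(\xi+\delta)
 =u(\xi),
\]
which means that $W_k=\min\{u_k(\xi_k),u(\xi)\}$ converges to $u(\xi)$. By
\eqref{eq:range}, all $u_k(\xi_k)$ are bounded below by the real number
$m=\inf_k u_k(\sup_jx_j+\bar z)$. Thus $|W_k|\le|m|+|u(\xi)|\in L^p$, and the
Fatou property and monotonicity yield
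$\rho(u(\xi))\le\liminf_k\rho(W_k)\le\liminf_k\rho(u_k(\xi_k))$.
\end{proof}

\begin{lemma}\label{lem:step}
If $v\in\VV$, then $\T v\in\VV$ and $v$ has a minimizer.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:model} and \ref{lem:limit}, $D(x)$ is compact and
$Lv(x,\cdot)$ is lower semicontinuous on it. For closed $K\subseteq\F$ we can
therefore define
\[
 m_K(x)=\min\{Lv(x,f):f\in D(x)\cap K\},\qquad\min\emptyset=\infty.
\]
Each $m_K$ is decreasing, because $Lv(x,f)$ decreases and $D(x)$ grows with
$x$. The function $\T v=m_\F$ has linear growth, since parts b) and c) of
Lemma \ref{lem:compare} apply to $v$ for large $c,\lambda$. If
$x_k\downarrow x$, choose treaties $f_k$ attaining $\T v(x_k)$ and pass to a
convergent subsequence. Lemma \ref{lem:limit} gives
$\T v(x)\le\lim_k\T v(x_k)$. Hence $\T v\in\VV$.

To break ties between treaties, take a countable base $U_1,U_2,\dots$ of open
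sets of $\F$ and put $\tau=\sum_{j\ge1}3^{-j}\1_{U_j}$. This function is
lower semicontinuous. It is also injective, since its ternary digits are
$\1_{U_j}=\lfloor3^j\tau\rfloor\bmod3$. The treaties attaining $\T v(x)$ form
a non-empty compact set; let $d(x)$ be the one with the least value of
$\tau$. For $t\in\R$ we have
\[
 \{x:\tau(d(x))\le t\}=\{x:m_{\{\tau\le t\}}(x)=m_\F(x)\}.
\]
The set where two monotone functions agree is Borel. So $\tau\circ d$ is
Borel, and so are its digits $\1_{U_j}\circ d$. As the $U_j$ generate the
Borel sets of $\F$, the map $d$ is a decision rule.
\end{proof}

Let $\underline b_n(x)=-\underline c_n-a_nx^+$ and
$\bar b_n(x)=\bar c_n+a_nx^-$, where $a_N=\underline c_N=\bar c_N=0$ and
\[
 a_n=1+\beta a_{n+1},\qquad
 \underline c_n=\beta\underline c_{n+1}+a_n\bar z_{n+1},\qquad
 \bar c_n=\beta\bar c_{n+1}+\rho_n(a_n\bar Y_{n+1}).
\]
These are the bounding functions of \citet{Glauner2020}, and the next result
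is his Theorem 4.5.

\begin{theorem}\label{thm:finite}
Under Assumptions \ref{ass:premium} and \ref{ass:finite}, the Bellman
equation
\[
 J_N=0,\qquad J_n=\T_nJ_{n+1},\quad n=0,\dots,N-1,
\]
defines decreasing, lower semicontinuous functions with
$\underline b_n\le J_n\le\bar b_n$, and for all histories
\[
 V_n(h_n)=\inf_{\pi\in\Pi^M}V_{n\pi}(h_n)=J_n(x_n),\qquad n=0,\dots,N.
\]
Each $J_{n+1}$ has a minimizer $d_n^*$ at time $n$, and every policy
$\pi^*=(d_0^*,\dots,d_{N-1}^*)$ formed by such minimizers is optimal.
\end{theorem}

\begin{proof}
Lemma \ref{lem:step} shows that $J_n\in\VV$ and that minimizers exist. Lemma
\ref{lem:compare} c) gives $J_n\ge\underline b_n$. It remains to prove that
for every $\pi\in\Pi$
\[
 J_n(x_n)\le V_{n\pi}(h_n)\le\bar b_n(x_n),
\]
with equality on the left for $\pi=\pi^*$. This is clear for $n=N$. If it
holds for $n+1$, then the argument of $\rho_n$ in \eqref{eq:value} lies in
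$L^p$. With $f=d_n(h_n)$, monotonicity and Lemma \ref{lem:compare} b) give
\[
 J_n(x_n)\le L_nJ_{n+1}(x_n,f)\le V_{n\pi}(h_n)
 \le L_n\bar b_{n+1}(x_n,f)\le\bar b_n(x_n).
\]
For $\pi=\pi^*$, the first two inequalities are equalities.
\end{proof}

\begin{remark}\label{rem:measurable}
Measurability can be carried along in this induction. Let $V_{n+1\pi}$ be
Borel. Since $(f,y)\mapsto f(y)$ is continuous and $\pi_{R,n}$ is lower
semicontinuous, the argument of $\rho_n$ in \eqref{eq:value} has the form
$\Psi(h_n)=\psi(h_n,Y_{n+1},Z_{n+1})$ with $\psi$ Borel. It belongs to the
separable space $L^p(\Omega,\sigma(Y_{n+1},Z_{n+1}),\P)$. By Fubini's
theorem, its distance to any fixed element of this space is Borel in $h_n$,
so $\Psi$ is a Borel map. Moreover, $\rho_n$ is lower semicontinuous in norm,
because an $L^p$-convergent sequence has a dominated, a.s.\ convergent
subsequence. Hence $V_{n\pi}=\rho_n\circ\Psi$ is Borel.
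\end{remark}

\section{Cost of capital minimization with infinite planning horizon}
\label{sec:infinite}

We turn to the stationary model and drop the time index from the data and the
operators.

\begin{assumption}\label{ass:infinite}
The pairs $(Y_n,Z_n)$ are copies of one pair $(Y,Z)$, the premium principle
$\pi_R$ and the risk measure $\rho$ are the same in all periods, $\rho$
satisfies Assumption \ref{ass:finite}, and $\beta\in(0,1)$.
\end{assumption}

From now on, the subscript of a value counts the remaining periods. For
$\pi=(d_0,d_1,\dots)\in\Pi^M$ and $N\in\N_0$ let
\[
 J_{N\pi}=\T_{d_0}\circ\dots\circ\T_{d_{N-1}}0,\qquad
 J_N=\inf_{\pi\in\Pi^M}J_{N\pi}.
\]
By Theorem \ref{thm:finite}, $J_N=\T^N0\in\VV$. The infinite horizon policy
value, the value function and the limit value function are
\[
 J_{\infty\pi}=\lim_{N\to\infty}J_{N\pi},\qquad
 J_\infty=\inf_{\pi\in\Pi^M}J_{\infty\pi},\qquad
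 J=\lim_{N\to\infty}J_N.
\]

Let $\mathcal S$ stand for $\T^N$ or for
$\T_{d_0}\circ\dots\circ\T_{d_{N-1}}$. Applying Lemma \ref{lem:compare} a)
$N$ times gives
\begin{equation}\label{eq:key}
 v\le w+g,\quad g\text{ increasing}
 \qquad\Longrightarrow\qquad
 \mathcal Sv(x)\le\mathcal Sw(x)+\beta^Ng(x+N\bar z).
\end{equation}
Wherever we use this, all intermediate functions are finite horizon policy
values or elements of $\VV$, hence Borel and of linear growth. If $g$ has
linear growth, the error term is summable in $N$. We put $a=1/(1-\beta)$ and
\[
 \bar b(x)=a\rho(a\bar Y)+ax^-,\qquad
 \eps_N(x)=\sum_{k=N}^\infty\beta^k\big(x+(k+1)\bar z\big).
\]
The functions $\eps_N$ are affine and increasing, tend to $0$ pointwise, and
$\eps_0(x)=ax+a^2\bar z$.

\begin{lemma}\label{lem:convergence}
The pointwise limits $J_{\infty\pi}$ and $J$ exist and lie between $-\eps_0$
and $\bar b$. Moreover, $J\in\VV$ and $J_N\le J+\eps_N$ for all $N$.
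\end{lemma}

\begin{proof}
As $1+\beta a=a$, Lemma \ref{lem:compare} b) gives $\T_d\bar b\le\bar b$ for
every $d$. Since $0\le\bar b$, it follows that $J_{N\pi}\le\bar b$. By
\eqref{eq:range}, we have $0\le\T_{d_N}0+g$ with $g(x)=x+\bar z$, so
\eqref{eq:key} yields
\[
 J_{N\pi}(x)\le J_{N+1\pi}(x)+\beta^N\big(x+(N+1)\bar z\big).
\]
In other words, $J_{N\pi}-\eps_N$ increases with $N$, starting from
$-\eps_0$. The same is true of the infimum $J_N-\eps_N$. Hence the limits
exist and obey the stated bounds. Finally, $J=\sup_N(J_N-\eps_N)$ is a
supremum of decreasing, lower semicontinuous functions, so $J\in\VV$.
\end{proof}

\begin{theorem}\label{thm:infinite}
Let Assumptions \ref{ass:premium} and \ref{ass:infinite} hold.
\begin{enumerate}
\item The operator $\T$ has exactly one fixed point in $\VV$, namely $J$.
\item The function $J$ has a minimizer $d^*$.
\item For every such minimizer, the stationary policy
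$\pi^*=(d^*,d^*,\dots)$ is optimal and $J_{\infty\pi^*}=J_\infty=J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part b) follows from Lemma \ref{lem:step}, since $J\in\VV$.

\emph{Fixed point.} From $J_N\le J+\eps_N$ and Lemma \ref{lem:compare} a) we
get $J_{N+1}(x)\le\T J(x)+\beta\eps_N(x+\bar z)$, and thus $J\le\T J$.
Conversely, fix $x$ and choose $f_N\in D(x)$ with $LJ_N(x,f_N)=J_{N+1}(x)$.
Along a convergent subsequence of $(f_N)$, Lemma \ref{lem:limit} gives
$\T J(x)\le J(x)$.

\emph{Optimality.} Let $v\in\VV$ be any fixed point of $\T$, let $d$ be a
minimizer of $v$ and $\pi=(d,d,\dots)$. Then $\T_d^Nv=v$. We have
$0\le v+g$ with the increasing function $g=-v$, so \eqref{eq:key} yields
\[
 J_{N\pi}(x)\le v(x)-\beta^Nv(x+N\bar z)\longrightarrow v(x).
\]
Also $J\le J_\infty$, because $J_N$ is a lower bound for all $N$-stage policy
values. Hence
\begin{equation}\label{eq:least}
 J\le J_\infty\le J_{\infty\pi}\le v.
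\end{equation}
Taking $v=J$ proves c).

\emph{Uniqueness.} Let again $v=\T v\in\VV$. Choose $\lambda\ge a$ and
$c\ge a\rho(\lambda\bar Y)$ such that $v(x)\le c+\lambda x^-$ for all $x$.
Then $\lambda'=1+\beta\lambda$ lies in $[a,\lambda]$, and
$\beta c+\rho(\lambda'\bar Y)\le c$. By Lemma \ref{lem:compare} b), we may
therefore replace $\lambda$ by $\lambda'$ and keep $c$. On repeating this,
the slopes converge to $a$, so $v(x)\le c+ax^-$. Together with $J\ge-\eps_0$,
this gives $v\le J+g$ for
\[
 g(x)=c+ax^-+\eps_0(x)=c+a^2\bar z+ax^+,
\]
which is increasing. Now \eqref{eq:key} with $\mathcal S=\T^N$ shows
$v(x)\le J(x)+\beta^Ng(x+N\bar z)\to J(x)$. In view of \eqref{eq:least},
$v=J$.
\end{proof}

\begin{remark}\label{rem:coherent}
Theorem \ref{thm:infinite} contains Theorem 5.5 of \citet{Glauner2020}.
There, $\rho$ is law-invariant, proper and coherent, has the Fatou property
and satisfies $\rho(Y)<\infty$. By positive homogeneity, Assumption
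\ref{ass:finite} holds. The fixed point is sought in
\[
 \BB=\{v\in\VV:|v|\le\lambda b\text{ for some }\lambda\ge0\},\qquad
 b(x)=a|x|+a^2\eta,\qquad\eta=\rho(\bar Y)+\bar z.
\]
Since $\rho(a\bar Y)=a\rho(\bar Y)$, Lemma \ref{lem:convergence} gives
$|J|\le b$. So $J$ lies in $\BB$ and is the only fixed point there.

We did not need the contraction property of the coherent case
\citep[Lemma 5.4]{Glauner2020}, but it also follows quickly from
\eqref{eq:range}. Indeed, $|X(x,f)|\le|x|+\bar z+\bar Y$ implies
\[
 \rho\big(b(X(x,f))\big)\le b(x)+a\eta\le(2-\beta)b(x).
\]
By coherence, $|v-w|\le\lambda b$ then gives
$|\T v-\T w|\le\beta(2-\beta)\lambda b$ for $v,w\in\VV$. Taking $w=J$ shows
that $\T$ maps $\BB$ into itself, and $\beta(2-\beta)=1-(1-\beta)^2$ is
Glauner's modulus.
\end{remark}

\section{Examples}\label{sec:examples}

We close with two risk measures which are not coherent but are covered by
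Theorem \ref{thm:infinite}. The model is stationary with $\beta<1$.

\begin{example}
Value-at-Risk, $\VaR_\alpha(W)=\inf\{t:\P(W\le t)\ge\alpha\}$ with
$\alpha\in(0,1)$, is finite, law-invariant, normalized and monetary. It has
the Fatou property by \citet[Lemma 2.10]{BG2022}. So Theorem
\ref{thm:infinite} applies, and the finite horizon argument of
\citet[Example 7.1]{Glauner2020} can be used for $J$. The function
$\phi(s)=s+\beta J(-s)$ is increasing and left-continuous, with limits
$\pm\infty$ at $\pm\infty$. Each set $\{\phi\le t\}$ is thus a half-line
$(-\infty,s_t]$, and
\[
 \VaR_\alpha(\phi(W))\le t\iff\P(W\le s_t)\ge\alpha
 \iff\phi(\VaR_\alpha(W))\le t.
\]
Consequently $LJ(x,f)=\phi(L0(x,f))$, and every minimizer of the zero
function is a minimizer of $J$. Repeating a rule which solves the one-period
problem is therefore optimal for the infinite horizon.
\end{example}

\begin{example}
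The entropic risk measure $\rho(W)=\gamma^{-1}\log\E[e^{\gamma W}]$,
$\gamma>0$, is law-invariant, normalized and monetary, and it has the Fatou
property by Fatou's lemma. If $\E[e^{\lambda Y}]<\infty$ for all
$\lambda>0$, for instance if the claims are bounded, Theorem
\ref{thm:infinite} provides an optimal stationary policy.
\end{example}

\renewcommand{\bibfont}{\small}
\end{document}
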